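\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{\underline{\bf Theorem}}
\newtheorem{Assmp}{\underline{\bf Assumptions}}
\newtheorem{Lem}{\underline{\bf Lemma}}
\newtheorem{Cor}{\underline{\bf Corollary}}
\newtheorem{Rem}{\underline{\bf Remark}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Nor}{\operatorname{Normal}}
\newcommand{\Ga}{\operatorname{Ga}}
\newcommand{\Op}{O_{\rm post}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bf Adaptive and Nearly Minimax Posterior Contraction\\[4pt]
in Orthogonal Tucker Factorized Mixed Models}\\[12pt]
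Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Roy and Sarkar (2025) proposed a mixed model for longitudinal images in which subjects share semi-orthogonal Tucker mode matrices and differ through random core tensors. Their main theorem asserts posterior consistency for the population means when the ranks are known. We obtain contraction rates for the same loss and show that they are minimax up to one logarithmic factor. The rates adapt to unknown, growing ranks and to unknown anisotropic smoothness. They hold for the product-Gaussian prior on the mode matrices with its cumulative shrinkage retained. With a conditionally conjugate prior on the cores, they extend to unbounded random effects variances and to models with many more parameters than subjects. The optimal rate is not monotone in the amount of heterogeneity. For $N$ subjects, known fixed ranks and smoothness $\iota>1/2$, random effects of suitable strength reduce the squared error from $N^{-2\iota/(2\iota+1)}$ to $N^{-4\iota/(4\iota+1)}$, up to the logarithm. The posterior realizes this gain without knowing the strength or the smoothness.
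\end{abstract}

\noindent\underline{\bf Key Words}: Adaptation, Longitudinal mixed models, Minimax rates, Orthogonal matrices, Posterior contraction, Random effects, Tucker decomposition

\section{Introduction}

A longitudinal imaging study records a few very large arrays on each of a modest number of subjects. Useful inference requires pooling over voxels, visits and subjects, and low-rank tensor models with smooth factors provide a way to do so. This article determines how accurately such a model can recover the population means when the subjects are heterogeneous.

\paragraph{Motivation.}
Roy and Sarkar (2025) model the baseline image and its later changes by two Tucker decompositions with subject-specific Gaussian cores. The mode matrices receive a cumulative subspace-constrained product-independent Gaussian (CSC-PING) prior. Their Theorem 1 states that the loss $N^{-1}\sum_i\|\mu^{(i)}-\mu_0^{(i)}\|^2$ of the marginal means tends to zero under the posterior. The theorem gives no rate. It takes the ranks as known, removes the cumulative shrinkage from the prior, and relies on bounded eigenvalues of the marginal covariance. It thus leaves open what ranks, resolution and heterogeneity each cost, and whether the posterior is efficient.

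\paragraph{Existing Methods.}
Without random effects, rates for low-rank tensors are well studied. Zhang and Xia (2018) give minimax results for Tucker denoising, Imaizumi and Hayashi (2017) exploit smooth factors, and Suzuki (2015) obtains rank-adaptive Bayesian rates for the canonical polyadic (CP) decomposition. The survey of Banerjee, Castillo and Ghosal (2021) reports a contraction rate for tensor completion with spline priors on smooth factors. Zhen and Zwiernik (2025) study identifiability and the estimation of loadings for an isotropic random Tucker core.

For Gaussian models with unknown covariance, the usual route passes through the average R\'enyi divergence (Ning, Jeong and Ghosal, 2020; Jeong and Ghosal, 2021). Roy and Sarkar take this route. So do Hardcastle, Roy and Samartsidis (2026), who derive rates for time-varying factor loadings of CP form, with fixed dimension, known ranks and a basis size tuned to the smoothness. Converting a R\'enyi bound to the Euclidean loss multiplies the entire rate by the largest covariance eigenvalue. Our results show that this can be far from optimal.

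Two further lines of work anticipate features of our rates. Cai and Yuan (2011) found that between-subject variation adds a parametric term to the risk for a mean curve. Envelope models gain efficiency by tying the mean to an invariant subspace of the covariance (Cook, Li and Chiaromonte, 2010; Li and Zhang, 2017). We are not aware of earlier contraction rates for the Tucker mixed model, or of a result in which such a tie changes the nonparametric exponent.

\paragraph{Our Proposed Approach.}
We split the error into the part of the true mean that the fitted Tucker subspace misses, the sampling noise inside that subspace, and the posterior spread of the core. Outside the fitted subspace, the fitted model predicts pure measurement error. The first part can therefore be tested at the scale of that error, however large the fitted random effects are. The last part is handled by a conditional calculation.

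\paragraph{Key Statistical Contributions.}
(a) With the CSC-PING and core priors of Roy and Sarkar, and a prior on ranks and basis sizes, we prove oracle rates for the means and the covariances (Theorem~\ref{thm:orig}).
(b) With a conjugate core prior, heterogeneity enters the rate additively. Neither bounded eigenvalues nor an effective dimension below $N$ is then needed (Theorem~\ref{thm:add}).
(c) With known ranks, strong heterogeneity accelerates the estimation of the means (Theorem~\ref{thm:gain}).
(d) Lower bounds match all three rates for the means within a factor $\log N$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:rates}). They also show that the earlier consistency statement requires a growth condition on the ranks (Remark~\ref{rem:source}).

\paragraph{Outline of the Paper.}
Sections~\ref{sec:basics}--\ref{sec:prior} set out the notation, model and priors. Section~\ref{sec:asymp} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Supplementary Materials that follow.

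\section{Tensor Factorization Basics}\label{sec:basics}

We write $\|\cdot\|$, $\|\cdot\|_\infty$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Euclidean, maximum, Frobenius and operator norms. The symbol $\otimes$ denotes the Kronecker product and $\circ$ the entrywise product. The tensor $\eta\times_sA$ results from applying the matrix $A$ to every mode-$s$ fiber of $\eta$. These fibers are the columns of the unfolding $\eta_{(s)}$.

A Tucker decomposition has the form $\eta\times_1A^{(1)}\times_2A^{(2)}\times_3\cdots$, with core $\eta$ and mode matrices $A^{(s)}$. A matrix is \emph{semi-orthogonal} if its columns are nonzero and mutually orthogonal, and a \emph{frame} if they also have unit length. Multiplication by a frame along any mode preserves the Frobenius norm.

Projecting a frame on a space of smooth vectors destroys its orthogonality. Absorbing the defect into a random core would in turn destroy the independence of the core entries. The following lemma restores orthogonality and leaves the core untouched.

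\begin{Lem}[Approximation by Frames]\label{lem:frame}
Let $U$ be a $d\times r$ frame and $\Gamma$ an $r\times r$ positive semidefinite matrix. Let $\Phi$ be the orthogonal projection on a subspace $E$ of dimension at least $r$. There is a frame $U_*$ with columns in $E$ such that
\[
\|(U_*-U)\Gamma^{1/2}\|_F^2\le 2\,\|(I-\Phi)U\Gamma^{1/2}\|_F^2 .
\]
\end{Lem}

\section{Longitudinal Multi-Group Tensor Factor Model}\label{sec:model}

We use the model and common visit schedule of Roy and Sarkar's theorem. There are $N$ independent subjects, of whom $N_h$ belong to group $h\in\{1,\dots,d_g\}$. Each provides a $d_1\times d_2\times d_3$ image at times $0=t_1<\dots<t_n$. For subject $i$ in group $h$,
\begin{equation}\label{eq:model}
\begin{aligned}
Y^{(i)}(t_k)&=\alpha^{(i)}+\beta^{(i)}(t_k)+\epsilon^{(i)}(t_k),\\
\alpha^{(i)}&=\eta^{(i)}_\alpha\times_gA^{(g)}_{\alpha,h}\times_1A^{(1)}_\alpha\times_2A^{(2)}_\alpha\times_3A^{(3)}_\alpha,\\
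\beta^{(i)}&=\eta^{(i)}_\beta\times_gA^{(g)}_{\beta,h}\times_1A^{(1)}_\beta\times_2A^{(2)}_\beta\times_3A^{(3)}_\beta\times_t(SA^{(t)}_\beta).
\end{aligned}
\end{equation}
The errors have independent $\Nor(0,\sigma^2)$ entries. The core entries are independent normal variables. Each has its own mean and variance, shared by all subjects, and the variance may be zero.

All mode matrices are semi-orthogonal. For $\gamma\in\{\alpha,\beta\}$ and $s\in\{1,2,3\}$, the matrix $A^{(s)}_\gamma$ is $d_s\times r_{\gamma,s}$, and $A^{(g)}_{\gamma,h}$ is row $h$ of $A^{(g)}_\gamma$. The $n\times d_t$ matrix $S$ holds the B-spline values at the visits. The columns of $A^{(t)}_\beta$ lie in $E_t=\{a:(Sa)_1=0\}$, so that $\beta^{(i)}(0)=0$. We give the group and temporal mode matrices their full numbers of columns, $d_g$ and $d_t-1$. Smaller ranks in these modes correspond to vanishing core entries.

\subsection{Factor Model Representation}

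Normalize the columns of $A^{(s)}_\gamma$ to get a frame $U^{(s)}_\gamma$, and let $U_\gamma=U^{(1)}_\gamma\otimes U^{(2)}_\gamma\otimes U^{(3)}_\gamma$. Absorb the column lengths and the group and temporal matrices into the cores. Stacking the $n$ images in a vector of length $p=nd_1d_2d_3$ gives
\begin{equation}\label{eq:factor}
Y^{(i)}=\Lambda\eta^{(i)}+\epsilon^{(i)},\qquad
\Lambda=[\,\one_n\otimes U_\alpha,\ J\otimes U_\beta\,],\qquad
\eta^{(i)}\sim\Nor(c_h,V_h).
\end{equation}
Here $J$ consists of the last $n-1$ columns of $I_n$, and $\eta^{(i)}$ has length
\[
\textstyle R=\prod_sr_{\alpha,s}+(n-1)\prod_sr_{\beta,s}.
\]
Up to ordering, $V_h$ is block diagonal with one block for each spatial core index. The blocks have size $1$ for $\alpha$ and size $n-1$ for $\beta$. The marginal law of $Y^{(i)}$ is normal with
\[
\mu^{(i)}=\mu_h=\Lambda c_h,\qquad \Sigma_h=\Lambda V_h\Lambda^\top+\sigma^2I_p .
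\]

Write $\eta=(a,b_2,\dots,b_n)$ and $\Lambda\eta=(y_1,\dots,y_n)$. Then $\|y_1\|=\|a\|$ and $\|y_k-y_1\|=\|b_k\|$. It follows that
\begin{equation}\label{eq:cond}
(2n)^{-1}I_R\preceq\Lambda^\top\Lambda\preceq 2nI_R
\end{equation}
for all frames. Let $P$ be the orthogonal projection on the range of $\Lambda$, and let $P^\perp=I-P$. We shall repeatedly use
\begin{equation}\label{eq:perp}
P^\perp\mu_h=0,\qquad P^\perp\Sigma_h=\sigma^2P^\perp .
\end{equation}
The full parameter is $\theta$, and a subscript $0$ marks true values.

\section{Prior Specification}\label{sec:prior}

\begin{enumerate}
\item {\bf Mode Matrices:}
We use the following generative form of the CSC-PING prior, which builds on Roy et al.\ (2021) and Bhattacharya and Dunson (2011). Fix an integer $q\ge1$ and a covariance matrix $K$ of rank $m\ge r$. The columns $z=1,\dots,r$ are generated in turn.

Draw $\psi_2,\dots,\psi_q$ independently from $\Nor(0,K)$ and put $w=\psi_2\circ\dots\circ\psi_q$, with $w=\one$ if $q=1$. Draw $\psi_1$ from $\Nor(0,K)$, conditioned on the linear constraints that make $w\circ\psi_1$ orthogonal to the earlier columns. Column $z$ is
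\[
(\varsigma_1\cdots\varsigma_z)^{\kappa_0}\;w\circ\psi_1 ,
\]
with independent $\varsigma_1\sim\Ga(\kappa_1,1)$ and $\varsigma_k\sim\Ga(\kappa_2,1)$ for $k\ge2$. The exponent $\kappa_0$ is any fixed real number, so the gamma products may act as scales or as precisions.

For spatial mode $s$ with $m$ basis functions, $K=K_{s,m}$. Its range is $E_{s,m}$, with orthogonal projection $\Phi_{s,m}$. For the group and temporal modes, $q=1$ and $K$ is fixed, with range $\RR^{d_g}$ or $E_t$. Different mode matrices are independent given their dimensions.

\item {\bf Ranks and Basis Sizes:}
Let $j$ collect the six pairs $(r_{\gamma,s},m_{\gamma,s})$, where $1\le r_{\gamma,s}\le m_{\gamma,s}\le d_s$. For a fixed $a>0$, we take
\[
\textstyle \pi(j)\propto N^{-a\,k(j)},\qquad k(j)=R+\sum_{\gamma,s}r_{\gamma,s}m_{\gamma,s}.
\]
This replaces the known ranks and the Poisson-type prior on basis sizes in the earlier analysis. By \emph{known ranks} we mean that $\pi$ is conditioned on the true ranks.

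\item {\bf Core Tensors and Variance Parameters:}
The precision $\sigma^{-2}$ has a fixed gamma prior. For the cores we consider two choices.

The \emph{original prior} is that of Roy and Sarkar. The means of the entries of $\eta^{(i)}_\gamma$ are independent $\Nor(0,\sigma_\gamma^2)$, and their variances are $\tau_\gamma^2\sigma^2_{\gamma,z}$. All of $\sigma_\gamma^{-2}$, $\tau_\gamma^{-2}$ and $\sigma_{\gamma,z}^{-2}$ have independent gamma priors with fixed hyper-parameters that do not depend on $z$.

The \emph{conjugate prior} is placed directly on \eqref{eq:factor}. With $L$ as in Assumptions~\ref{ass} below, $c_h\sim\Nor(0,N^{6L}I_R)$. Each $l\times l$ block of $V_h$ is inverse Wishart with $l+2$ degrees of freedom and scale $N^{-1}I_l$. Given $j$, these are independent of each other, of the spatial mode matrices, and of $\sigma$.
\end{enumerate}

\section{Large-sample Properties}\label{sec:asymp}

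The dimensions and the true parameter may change with $N$. The loss is that of Roy and Sarkar,
\[
\ell(\mu,\mu_0)=\frac1N\sum_{i}\|\mu^{(i)}-\mu_0^{(i)}\|^2=\sum_h\frac{N_h}{N}\|\mu_h-\mu_{0,h}\|^2 .
\]
Let $\Pi$ denote the prior and $\Pi_N(\cdot\mid Y)$ the posterior. We write $Z=\Op(\rho)$ if
\[
\E_0\,\Pi_N(Z>M_N\,\rho\mid Y)\to0\qquad\text{for every }M_N\to\infty .
\]
The results hold along arbitrary sequences of true parameters, and hence uniformly over the classes below.

\begin{Assmp}\label{ass}
There is a constant $L\ge1$ for which the following hold.
\begin{itemize}
\item[(1)] (Design) The quantities $n\ge2$, $d_g$ and $S$ are fixed, and $S$ has rank $n$. Also $N_h\ge N/L$ and $d_s\le N^L$.
\item[(2)] (Polynomial Growth) The data follow \eqref{eq:model} with $1/L\le\sigma_0\le L$. When all mode columns have unit length, the true core means and variances are at most $N^L$ in absolute value.
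\item[(3)] (Bases) The nonzero eigenvalues of $K_{s,m}$ lie in $[N^{-L},N^L]$. If $q>1$, then $\one\in E_{s,m}$, and the $q$-fold entrywise products of elements of $E_{s,m}$ span a space of dimension at most $Lm$.
\end{itemize}
\end{Assmp}

For example, condition (3) holds for $L\ge q$ and large $N$ when $E_{s,m}$ consists of the polynomials of degree below $m$ on the grid, with a uniformly well-conditioned graph-Laplacian covariance on the coefficients of an orthonormal basis. As in \eqref{eq:cond}, condition (1) makes $\ell$ equivalent to the sum over groups of the squared errors in the mean baseline and in the mean changes. Each rate below therefore applies to these components separately.

Let $r^0_{\gamma,s}$ be the true ranks. Define the approximation errors and the \emph{effective dimension} by
\begin{align*}
\mathcal E_{\gamma,s}(m)&=\max_i\E_0\|\gamma^{(i)}-\gamma^{(i)}\times_s\Phi_{s,m}\|_F^2,\\
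\xi&=R_0\log N+\sum_{\gamma,s}\ \min_{r^0_{\gamma,s}\le m\le d_s}\big\{r^0_{\gamma,s}\,m\log N+N\mathcal E_{\gamma,s}(m)\big\}.
\end{align*}
Heterogeneity is measured by $T=\max_h\tr V_{0,h}$ and $\bar\lambda=\max_h\|\Sigma_{0,h}\|_{op}$.

Assumptions~\ref{ass} are in force from now on, and $N$ is large. The first two lemmas quantify the support of the prior. The exponent in the first is linear in the rank, which is what growing ranks require.

\begin{Lem}[Small Balls for CSC-PING]\label{lem:ball}
Consider one mode matrix, and let $[u_1,\dots,u_r]$ be a frame in the $m$-dimensional range of $K$. For each $b>0$ there is a constant $C$ such that the following has prior probability at least $N^{-Crm}$. For every $z$, column $z$ has length in $[N^{-Lq}/C,\ CN^{-Lq}]$, and after normalization it is within $N^{-b}$ of $u_z$.
\end{Lem}

\begin{Lem}[Marginal Likelihood]\label{lem:KL}
Let $\bar\PP=\int\PP_\theta\,d\Pi(\theta)$ be the prior predictive law of the data. Under either core prior, with known or unknown ranks, $\KL(\PP_0\,\|\,\bar\PP)\le C\xi$.
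\end{Lem}

The next two theorems also hold with either known or unknown ranks.

\begin{Thm}\label{thm:orig}
Under the original prior, if $\xi=o(N)$, then
\[
\ell(\mu,\mu_0)=\Op\Big(\frac{\bar\lambda\,\xi}{N}\Big),\qquad
\max_h\|\Sigma_h-\Sigma_{0,h}\|_F^2=\Op\Big(\frac{\bar\lambda^2\xi}{N}\Big).
\]
\end{Thm}

\begin{Thm}\label{thm:add}
Under the conjugate prior, if $R_0\le p/2$ and $\xi=o(Np)$, then
\[
\ell(\mu,\mu_0)=\Op\Big(\frac{T+\xi}{N}\Big).
\]
\end{Thm}

Theorem~\ref{thm:add} compares $\xi$ with the number $Np$ of scalar observations, so $\xi$ may greatly exceed the number of subjects. The bound improves further when the random effects are strong enough to reveal the mode matrices.

\begin{Thm}\label{thm:gain}
In the setting of Theorem~\ref{thm:add}, let the ranks be known and bounded, and let $\max_h\|c_{0,h}\|\le B$. Suppose that $V_{0,h}\succeq\lambda I$ in at least one group, where $\lambda\to\infty$. Then, with $\delta_N^2=(\xi+T)/(N\lambda)$,
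\[
\|P-P_0\|_F^2=\Op(\delta_N^2),\qquad
\ell(\mu,\mu_0)=\Op\Big\{\frac TN+\Big(B^2+\frac\xi N\Big)\delta_N^2\Big\}.
\]
\end{Thm}

\paragraph{Smoothness Classes.}
For the optimality statements, take nested spaces $E_{s,m}=\operatorname{span}(\phi_{s,1},\dots,\phi_{s,m})$ with orthonormal $\phi_{s,l}$. Fix $\iota_1,\iota_2,\iota_3>0$. Let $2r\le\min_sd_s$, $B\ge1$ and $\bar T,\lambda\ge0$, with $B^2+\bar T+\lambda\le N^{L/2}$. We define two classes of parameters obeying Assumptions~\ref{ass}.

The class $\F(r,B,\bar T)$ allows $r$ to grow. It requires spatial ranks at most $r$ and
\[
\|c_h\|\le B,\qquad \tr V_h\le\bar T,\qquad \mathcal E_{\gamma,s}(m)\le B^2m^{-2\iota_s}\quad(m\ge r).
\]
The class $\G(r,B,\lambda)$ has fixed $r$ and a prescribed level of heterogeneity. It requires spatial ranks equal to $r$ and
\[
\|c_h\|\le B,\qquad\lambda I\preceq V_h\preceq L\lambda I,\qquad\|(I-\Phi_{s,m})U^{(s)}_\gamma\|_{op}\le Lm^{-\iota_s}\quad(m\ge r).
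\]
These conditions cover H\"older modes. If a column has entries $d_s^{-1/2}f(l/d_s)$ with $f$ in a fixed $\iota_s$-H\"older ball, Jackson's theorem places it within $O(m^{-\iota_s})$ of the polynomials of degree below $m$. Put
\begin{align*}
\rho_\F&=\frac1N\Big[\bar T+r^3+r\sum_{s=1}^3\min\big\{d_s,\ (NB^2/r)^{1/(2\iota_s+1)}\big\}\Big],\\
\rho_\G&=\frac1N\Big[1+\lambda+\frac{B^2}{B^2+\lambda}\sum_{s=1}^3\min\big\{d_s,\ (NB^2+N\lambda)^{1/(2\iota_s+1)}\big\}\Big].
\end{align*}

\begin{Thm}\label{thm:lower}
Let $\mathcal C$ be $\F$ or $\G$, and suppose that $\rho_{\mathcal C}\le B^2$. There is a constant $c>0$ such that every estimator $\hat\mu$, possibly randomized, satisfies
\[
\sup_{\theta_0\in\mathcal C}\ \PP_0\{\ell(\hat\mu,\mu_0)\ge c\,\rho_{\mathcal C}\}\ge1/8 .
\]
\end{Thm}

The restriction $\rho_{\mathcal C}\le B^2$ is natural, since the zero estimator has loss at most $2nB^2$. A posterior draw is a randomized estimator, so the bound applies to every prior.

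\begin{Cor}\label{cor:rates}
Let $\rho^0_\F$ be the value of $\rho_\F$ at $\bar T=0$.
\begin{itemize}
\item[(i)] Under the original prior with unknown ranks, $\ell=\Op(\rho^0_\F\log N)$ on $\F$, provided that $\bar\lambda$ is bounded and $\rho^0_\F\log N\to0$.
\item[(ii)] Under the conjugate prior with unknown ranks, $\ell=\Op(\rho_\F\log N)$ on all of $\F$.
\item[(iii)] Under the conjugate prior with known ranks, $\ell=\Op(\rho_\G\log N)$ on $\G$, provided that every $\iota_s>1/2$.
\end{itemize}
In the range of Theorem~\ref{thm:lower}, each rate is minimax up to the factor $\log N$. None of the priors uses $\iota_s$, $B$, $\bar T$ or $\lambda$.
\end{Cor}

\begin{Rem}[Heterogeneity Can Help]\rm
Take $B=1$, $d_s\ge N$, $\lambda\le N$ and $\iota=\min_s\iota_s>1/2$. Then
\[
\rho_\G\asymp\frac{1+\lambda}N+\{N(1+\lambda)\}^{-2\iota/(2\iota+1)} .
\]
For identical subjects this is the familiar $N^{-2\iota/(2\iota+1)}$. It decreases in $\lambda$ until $\lambda\asymp N^{1/(4\iota+1)}$, where it has order $N^{-4\iota/(4\iota+1)}$, and then increases. At the best level, the means are estimated as if the modes were twice as smooth.
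\end{Rem}

\begin{Rem}[Consistency]\label{rem:source}\rm
Part (i) concerns the bounded-eigenvalue regime of Roy and Sarkar. It gives consistency when $\rho^0_\F\log N\to0$. In its range, Theorem~\ref{thm:lower} excludes uniform consistency unless $\rho^0_\F\to0$.

Some condition of this kind has to be added to their theorem, whose assumptions allow any polynomial growth of the ranks. Take $r=\lceil N^{1/3}\rceil$ and discrete cosine frames, with $d_s$ a power of $N$ so large that the unit columns have bounded H\"older norms. Construction (b) in Section~\ref{sm:lower} works with these frames and with any fixed core variances. It shows that the loss cannot vanish along every such sequence of truths.
\end{Rem}

\section{Discussion}\label{sec:disc}

\paragraph{Summary.}
Up to one logarithm, the error of the population means is the sum of the costs of heterogeneity, of the core and of the three spatial modes. The posterior attains this sum while learning the ranks and the smoothness. Because the mean and the covariance share their mode matrices, strong heterogeneity lowers the last cost.

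\paragraph{Limitations and Extensions.}
We have not closed the logarithmic gap, and we claim no optimality for the covariance rate. Theorems~\ref{thm:add} and~\ref{thm:gain} are proved only for the conjugate core prior, and Theorem~\ref{thm:gain} needs known ranks. We have not verified the basis condition for the truncated Gaussian kernels in Roy and Sarkar's implementation. We assume comparable group sizes, a baseline visit and, as they do, a common visit schedule. Rates under subject-specific schedules remain open.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}

\section{Proofs of Theoretical Results}

The letter $C$ denotes constants that do not depend on $N$ or $\theta_0$. We use three standard tail bounds, valid for $x>0$.
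\begin{itemize}
\item Each of the events $\chi^2_\nu>2\nu+3x$ and $\chi_\nu^2<\nu-2\sqrt{\nu x}$ has probability at most $e^{-x}$ (Laurent and Massart, 2000).
\item If $z$ is centered normal with covariance at most $I$, then $\|Hz\|\le\|H\|_F+\sqrt{2x}\|H\|_{op}$ with probability at least $1-e^{-x}$. This is Gaussian concentration.
\item If $z$ is standard normal, then $|z^\top Hz-\tr H|\le C(\sqrt x\|H\|_F+x\|H\|_{op})$ with probability at least $1-2e^{-x}$. This is the Hanson--Wright inequality (Rudelson and Vershynin, 2013).
\end{itemize}
We also use a coupling bound. Let $\epsilon$ be standard normal in $\RR^p$ and independent of a random pair $(f_0,f)$. By joint convexity, the Kullback--Leibler divergence from the law of $f_0+\sigma_0\epsilon$ to that of $f+\sigma\epsilon$ is at most
\begin{equation}\label{eq:couple}
\frac{\E\|f-f_0\|^2}{2\sigma^2}+\frac p2\Big(\frac{\sigma_0^2}{\sigma^2}-1-\log\frac{\sigma_0^2}{\sigma^2}\Big).
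\end{equation}

\subsection{Proof of Lemma~\ref{lem:frame}}

Let $Z=\Phi U\Gamma^{1/2}$ and $D=(Z^\top Z)^{1/2}$. Since $\dim E\ge r$, there is a polar decomposition $Z=U_*D$ with $U_*$ a frame in $E$. From $D^2\preceq\Gamma$ we get $D\preceq\Gamma^{1/2}$, and so $\tr(\Gamma^{1/2}D)\ge\tr D^2$. As in the inequality of Powers and St{\o}rmer (1970), this gives
\[
\|U_*\Gamma^{1/2}-Z\|_F^2=\|\Gamma^{1/2}-D\|_F^2\le\tr\Gamma-\tr D^2=\|(I-\Phi)U\Gamma^{1/2}\|_F^2 .
\]
The left side is the squared norm of the component of $(U_*-U)\Gamma^{1/2}$ in $E$. The right side is the squared norm of its component in $E^\perp$. \qed

\subsection{Proofs of Lemmas~\ref{lem:ball} and~\ref{lem:KL}}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Let $E$ be the range of $K$, with projection $\Phi$. Let $\delta=N^{-b'}$ for a large constant $b'$. The event that every $\varsigma_k$ lies in $[1,1+1/r]$ has probability at least $N^{-Cr}$. On it, the shrinkage factors lie between $e^{-|\kappa_0|}$ and $e^{|\kappa_0|}$. They do not affect the constraints.

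Conditioning $\Nor(0,K)$ on a subspace of $E$ compresses its precision matrix to that subspace. The covariance eigenvalues therefore stay in $[N^{-L},N^L]$. Bounding the density from below gives the following fact. A ball in the subspace, with radius $N^{-L}\delta/(2q)$ and center of norm at most $2N^{-L/2}$, has probability at least $N^{-Cm}$.

In the rest of the proof, multiply every component $\psi_k$ by $N^L$ and omit the shrinkage factors. Call the resulting columns $a_z$. Suppose that each earlier column has the form $w\circ\psi$ with $\psi\in E$ and $\|w-\one\|_\infty\le\delta$. Let $\bar A$ be the frame obtained by normalizing these columns. Each column of $\bar A$ is within $2\delta$ of $E$, so
\[
\|(I-\Phi)\bar A\|_{op}\le2\sqrt r\,\delta .
\]

For column $z$, first require $\|\psi_k-\one\|\le\delta/(2q)$ for $k\ge2$. This has probability at least $N^{-Cm}$ and gives $\|w-\one\|_\infty\le\delta$. Put $y=(I-\bar A\bar A^\top)u_z$. Then $\|y-\Phi y\|\le2\sqrt r\delta$, and hence $\|w\circ\Phi y-y\|\le3\sqrt r\delta$.

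The constraint on $\psi_1$ is $G\psi_1=0$, where $G\psi=\bar A^\top(w\circ\psi)$ for $\psi\in E$. The adjoint $t\mapsto\Phi(w\circ\bar At)$ differs from the isometry $\bar A$ by at most $3\sqrt r\delta\le1/2$ in operator norm. Thus $G$ has a right inverse of norm at most $2$. Since $\bar A^\top y=0$, we have $\|G\Phi y\|\le3\sqrt r\delta$. So some $\psi^*\in\ker G$ lies within $6\sqrt r\delta$ of $\Phi y$. For $z=1$, simply take $\psi^*=u_1$.

Now require $\|\psi_1-\psi^*\|\le\delta$, which has conditional probability at least $N^{-Cm}$. Then
\begin{equation}\label{eq:GS}
a_z=w\circ\psi_1=u_z+e_z-\bar A\bar A^\top u_z,\qquad\|e_z\|\le17\sqrt r\,\delta .
\end{equation}
The bound on $e_z$ does not depend on the errors in the earlier columns. All the requirements together have probability at least $N^{-Crm}$.

By \eqref{eq:GS} and induction, $a_1,\dots,a_{z-1}$ span the range of $Z=[u_k+e_k]_{k<z}$. The smallest singular value of $Z$ is at least $1-17r\delta\ge1/2$, and $\|Z^\top u_z\|\le17r\delta$. Therefore $\|\bar A\bar A^\top u_z\|\le34r\delta$, and $\|a_z-u_z\|\le51r\delta$. Take $b'$ large and undo the rescaling.
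\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:KL}]
Let $j_*$ consist of the true ranks and the minimizers $m_{\gamma,s}$ in the definition of $\xi$. Then $k(j_*)\log N\le\xi$. At most $k^{12}$ indices have $k(j)=k$, so the normalizing sum of $\pi$ is bounded, and $\pi(j_*)\ge e^{-C\xi}$.

\emph{Approximation.}
Apply Lemma~\ref{lem:frame} to each true spatial frame. For $\Gamma$, use the sum over groups of $\E_0\,\eta_{(s)}\eta_{(s)}^\top$, where $\eta$ is the $\gamma$-part of the core in \eqref{eq:factor}. The right side of the lemma is at most $2d_g\mathcal E_{\gamma,s}(m_{\gamma,s})$. Replace the six frames one at a time, recalling that the frames in the other modes preserve norms. The resulting matrix $\Lambda_*$ satisfies
\[
\max_i\E_0\|(\Lambda_*-\Lambda_0)\eta^{(i)}\|^2\le C\xi/N .
\]

Let $\mathcal B$ be the set where $j=j_*$, each frame column is within $N^{-b}$ of its counterpart in $\Lambda_*$, and
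\[
|\sigma-\sigma_0|\le N^{-b},\qquad\|c_h-c_{0,h}\|_\infty\le1/N,\qquad\|V_h-V_{0,h}\|_{op}\le3/N\quad\text{for all }h.
\]
Couple the cores by $\eta=c_h+V_h^{1/2}z$ and $\eta_0=c_{0,h}+V_{0,h}^{1/2}z$, with $z$ standard normal. Then
\[
\Lambda\eta-\Lambda_0\eta_0=(\Lambda_*-\Lambda_0)\eta_0+(\Lambda-\Lambda_*)\eta_0+\Lambda(\eta-\eta_0).
\]
For a large constant $b$, the second term has mean square at most $1/N$ on $\mathcal B$. The third has mean square at most $CR_0/N$, by \eqref{eq:cond} and $\|V^{1/2}-V_0^{1/2}\|_{op}^2\le\|V-V_0\|_{op}$. Summing \eqref{eq:couple} over subjects gives $\KL(\PP_0\|\PP_\theta)\le C\xi$ on $\mathcal B$. Jensen's inequality now yields
\[
\KL(\PP_0\|\bar\PP)\le C\xi-\log\Pi(\mathcal B).
\]
It remains to show that $\Pi(\mathcal B\mid j_*)\ge N^{-Ck(j_*)}$. Lemma~\ref{lem:ball} handles the frames, and the condition on $\sigma$ has probability at least $N^{-C}$.

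\emph{Conjugate prior.}
Each coordinate of $c_h$ meets its condition with probability at least $N^{-C}$. For a block $V$ with true value $V_0$, consider the set $\|V-V_0-2N^{-1}I\|_{op}\le N^{-1}$. On this set the eigenvalues of $V$ lie in $[N^{-1},N^C]$. Both the inverse Wishart density there and the volume of the set are at least $N^{-C}$. There are $O(R_0)$ coordinates and blocks.

\emph{Original prior.}
Apply Lemma~\ref{lem:ball} also to the group and temporal matrices, with their true normalized columns as targets. Condition on mode matrices in these events. Normalizing the columns multiplies each core entry by a number $\varrho\in[N^{-C},CN^{-4}]$, which depends on the entry. Require $\tau_\gamma^2\in[1,2]$ and $\sigma_\gamma^2\in[N^{C'},2N^{C'}]$, with $C'$ so large that $\sigma_\gamma\ge N^L/\varrho$ for all entries. This has probability at least $N^{-C}$.

Next require each normalized core mean to be within $N^{-2}$ of its true value. Require each normalized core variance to exceed its true value by an amount in $[N^{-2},2N^{-2}]$. The first condition puts the unnormalized mean in a subinterval of $[-2\sigma_\gamma,2\sigma_\gamma]$ of length at least one. The second puts $\sigma^2_{\gamma,z}$ in a subinterval of $[1,N^C]$ of length at least one. These $O(R_0)$ events are conditionally independent, and each has probability at least $N^{-C}$.

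Every entry of $c_h$ and $V_h$ is a fixed polynomial in boundedly many normalized core parameters and entries of the normalized group and temporal matrices. For large $b$, the requirements above bring these entries within $CN^{-2}$ of their true values. They therefore imply the conditions defining $\mathcal B$.
\end{proof}

\subsection{Proof Outline of Theorems~\ref{thm:orig}--\ref{thm:gain}}

It suffices to treat one group, so we drop $h$ from $\mu_h$, $\Sigma_h$, $c_h$ and $V_h$. Let $\bar Y$ be the group average and $\nu=N_h-1$. Let $X$ be a $\nu\times p$ matrix of orthonormal contrasts of the group's observations. Under $\PP_\theta$ its rows are independent $\Nor(0,\Sigma)$, and $X^\top X=\sum_i(Y^{(i)}-\bar Y)(Y^{(i)}-\bar Y)^\top$. All three proofs rest on
\begin{equation}\label{eq:split}
\mu-\mu_0=-P^\perp\mu_0+P(\bar Y-\mu_0)+(\mu-P\bar Y).
\end{equation}
Lemma~\ref{lem:center} bounds the first two terms under either prior. The third is bounded by a tail inequality for Theorem~\ref{thm:orig}, and by conjugacy for Theorems~\ref{thm:add} and~\ref{thm:gain}. For Theorem~\ref{thm:gain}, we use $X$ to show that $P$ is close to $P_0$, which reduces the first two terms.

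Let $\QQ$ be the joint law of $Y\sim\PP_0$ and $\theta\sim\Pi_N(\cdot\mid Y)$. Fix $M\ge1$ and put $x=2M\xi$. Note that $\xi\ge\log N$. Call an event \emph{likely} if its complement has $\QQ$-probability at most $C/M+o(1)$, with $C$ independent of $M$. An intersection of boundedly many likely events is likely. From now on, constants hidden in $\lesssim$ and $O(\cdot)$ may depend on $M$. To prove $Z=\Op(\rho)$, it suffices to show for each $M$ that $Z\lesssim\rho$ is likely.

\subsection{Proof Details of Theorems~\ref{thm:orig}--\ref{thm:gain}}

The first lemma is the change of measure underlying Schwartz (1965) and Ghosal, Ghosh and van der Vaart (2000).

\begin{Lem}[Transfer]\label{lem:transfer}
Let $\mathcal A$ be an event concerning $(Y,\theta)$. If $\int\PP_\theta\{(Y,\theta)\notin\mathcal A\}\,d\Pi(\theta)\lesssim e^{-x}$, then $\mathcal A$ is likely.
\end{Lem}

\begin{proof}
Let $f_0$ and $\bar f$ be the densities of $\PP_0$ and $\bar\PP$. The negative part of $\log(f_0/\bar f)$ has $\PP_0$-mean at most one. Lemma~\ref{lem:KL} and Markov's inequality thus give $\PP_0(f_0>e^{M\xi}\bar f)\le C/M$. By Bayes' formula,
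\[
\QQ(\mathcal A^c,\ f_0\le e^{M\xi}\bar f)\le e^{M\xi}\int\PP_\theta\{(Y,\theta)\notin\mathcal A\}\,d\Pi(\theta)\lesssim e^{-M\xi}\to0 .\qedhere
\]
\end{proof}

\begin{Lem}[Sieve]\label{lem:sieve}
There is a set $\W$ of parameters such that $\theta\in\W$ is likely and $R\lesssim\xi$ on $\W$. For each $b>0$, the set $\{P:\theta\in\W\}$ has an $N^{-b}$-net in Frobenius norm of log-cardinality $O(\xi)$. The same holds for $\{\Sigma:\theta\in\W,\ \|\Sigma\|_{op}\le N^C\}$.
\end{Lem}

\begin{proof}
Let $\W$ be the set where $k(j)\log N\le C_1x$ and the spatial columns lie in the spaces of dimension at most $Lm_{\gamma,s}$ given by Assumptions~\ref{ass}(3). The latter condition has prior probability one. The normalizing sum of $\pi$ is at least $N^{-ak(j_*)}\ge e^{-a\xi}$. Hence, for large $C_1$,
\[
\Pi(\W^c)\le e^{a\xi}\sum_{k>C_1x/\log N}k^{12}N^{-ak}\lesssim e^{a\xi-aC_1x/2}\le e^{-x},
\]
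and Lemma~\ref{lem:transfer} applies.

There are $O(\xi^{12})$ indices $j$ in $\W$. For each, the frames are described by at most $Lk(j)$ coordinates in $[-1,1]$. By \eqref{eq:cond}, $P$ is a Lipschitz function of the frames with constant $N^C$. A polynomially fine net therefore has log-cardinality $O(k(j)\log N)=O(\xi)$. For $\Sigma$, add $\sigma^2$ and the $O(R)$ free entries of $V$. These are polynomially bounded when $\|\Sigma\|_{op}$ is, again by \eqref{eq:cond}.
\end{proof}

We need a uniform form of Gaussian concentration. Let $z$ be centered normal, with dimension at most $N^C$ and covariance at most $I$. Suppose that a nonrandom family $\mathcal H$ has, for each $b$, an $N^{-b}$-net in Frobenius norm of log-cardinality $O(y)$, where $y\to\infty$. Then, with probability tending to one,
\begin{equation}\label{eq:unif}
\|Hz\|\lesssim\|H\|_F+\sqrt y\,(\|H\|_{op}+N^{-1})\qquad\text{for all }H\in\mathcal H .
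\end{equation}
Indeed, a union bound gives this on the net. For large $b$, the remainder is negligible because $\|z\|\le N^C$ with probability tending to one.

\begin{Lem}[Noise]\label{lem:noise}
Let $\zeta$ be a function of the data that is centered normal under $\PP_0$, with covariance at most $\Sigma_0$. Let $v$ be nonrandom with $\|v\|\le N^C$. The following are likely:
\begin{itemize}
\item[(a)] $|\zeta^\top P^\perp v|\lesssim\sqrt{\xi+T}\,(\|P^\perp v\|+N^{-1})$;
\item[(b)] $\|P\zeta\|^2\lesssim\xi+T$;
\item[(c)] $\|P\zeta\|^2\lesssim T+R_0+\xi\,(\|P-P_0\|_F^2+N^{-2})$.
\end{itemize}
\end{Lem}

\begin{proof}
We have $\E_0\|P_0\zeta\|^2\le2nT+\sigma_0^2R_0$. By Markov's inequality, $\|P_0\zeta\|^2\lesssim T+R_0\le T+\xi$ is likely. This bounds the contribution of $P_0\zeta$ in all three parts.

By \eqref{eq:perp}, $z=P_0^\perp\zeta/\sigma_0$ has covariance at most $I$. Apply \eqref{eq:unif} with $y=\xi$ to the families $\{(P^\perp v)^\top\}$, $\{P\}$ and $\{P-P_0\}$, indexed by $\theta\in\W$. For (b), use $\|P\|_F^2=R\lesssim\xi$. For (c), use $Pz=(P-P_0)z$.
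\end{proof}

\begin{Lem}[Projected Average]\label{lem:center}
Under either prior, $N\|P\bar Y-\mu_0\|^2\lesssim(1+\sigma^2)\xi+T$ is likely.
\end{Lem}

\begin{proof}
Let $\Delta=P^\perp\mu_0$ and $\zeta=\sqrt{N_h}(\bar Y-\mu_0)$. Under $\PP_\theta$, \eqref{eq:perp} shows that $\sqrt{N_h}\Delta^\top\bar Y\sim\Nor(0,\sigma^2\|\Delta\|^2)$. By Lemma~\ref{lem:transfer}, it is likely that
\[
\sqrt{N_h}\|\Delta\|^2+\zeta^\top\Delta=\sqrt{N_h}\Delta^\top\bar Y\le\sigma\sqrt{2x}\,\|\Delta\| .
\]
With Lemma~\ref{lem:noise}(a), either $\|\Delta\|\le N^{-1}$ or $N\|\Delta\|^2\lesssim(1+\sigma^2)\xi+T$. Lemma~\ref{lem:noise}(b) bounds the remaining term $P(\bar Y-\mu_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orig}]
Here $x=o(\nu)$. The matrix $\Sigma$ has a leading unit eigenvector $u$ in the range of $P$. Under $\PP_\theta$, we have $\|Xu\|^2/\|\Sigma\|_{op}\sim\chi^2_\nu$. By Lemma~\ref{lem:transfer}, $\|XP\|_{op}^2\ge\nu\|\Sigma\|_{op}/2$ is likely.

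Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\RR^\nu$ with at most $5^\nu$ points. Then $\|XP\|_{op}\le2\max_{v\in\mathcal N}\|PX^\top v\|$. The linear maps $X\mapsto PX^\top v$ have operator norm $1$ and Frobenius norm $\sqrt R$. Under $\PP_0$, apply \eqref{eq:unif} to them, with $z=\operatorname{vec}(X)/\bar\lambda^{1/2}$ and $y=\xi+\nu$. This gives $\|XP\|_{op}^2\lesssim\bar\lambda\nu$ on $\W$. It is therefore likely that
\begin{equation}\label{eq:op}
\sigma^2\le\|\Sigma\|_{op}\lesssim\bar\lambda .
\end{equation}

Under $\PP_\theta$, the bound $N_h\|P\bar Y-\mu\|^2\le\|\Sigma\|_{op}(2R+3x)$ fails with probability at most $e^{-x}$. Thus $N\|P\bar Y-\mu\|^2\lesssim\bar\lambda\xi$ is likely. Also $\bar\lambda\ge L^{-2}$ and $T\le2nR_0\bar\lambda$. Lemma~\ref{lem:center} now gives the rate for the means.

For the covariance, put $H=\Sigma-\Sigma_0$ and $\hat\Sigma=X^\top X/\nu$. Apply the Hanson--Wright inequality under $\PP_\theta$, followed by Lemma~\ref{lem:transfer} and \eqref{eq:op}. It is likely that
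\[
|\tr H(\hat\Sigma-\Sigma)|\lesssim\bar\lambda\sqrt{\xi/N}\,\|H\|_F .
\]
Under $\PP_0$, apply the same inequality on the net of Lemma~\ref{lem:sieve}. The remainder is negligible, since $\|\hat\Sigma-\Sigma_0\|_F\le N^C$ with probability tending to one. So it is likely that
\[
|\tr H(\hat\Sigma-\Sigma_0)|\lesssim\bar\lambda\sqrt{\xi/N}\,(\|H\|_F+N^{-1}).
\]
The two traces differ by $\|H\|_F^2$. Hence $\|H\|_F^2\lesssim\bar\lambda^2\xi/N$ is likely.
\end{proof}

The last lemma controls the fitted variances even when $\xi$ exceeds $N$.

\begin{Lem}[Posterior Spread]\label{lem:spread}
Under the conditions of Theorem~\ref{thm:add}, it is likely that $\sigma^2\le6\sigma_0^2$ and
\[
N\|\mu-P\bar Y\|^2\lesssim T+R_0+R+\xi/N .
\]
\end{Lem}

\begin{proof}
Let $\nu'=N(p-R_0)$, so that $x=o(\nu')$. Let $Z=\sum_{i=1}^N\|P_0^\perp Y^{(i)}\|^2$. Under $\PP_\theta$ and given the cores, $Z/\sigma^2$ is noncentral $\chi^2_{\nu'}$, which stochastically dominates the central law. By Lemma~\ref{lem:transfer}, $Z\ge\sigma^2\nu'/2$ is likely. Under $\PP_0$, $Z/\sigma_0^2$ is central $\chi^2_{\nu'}$, so $Z\le3\sigma_0^2\nu'$ is likely. This proves the first claim.

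Write $\bar\E$ for the posterior expectation given $j$, the frames and $\sigma$, with the subject cores $\eta^{(i)}$ restored as latent variables. Sums below run over the group. Put
\[
y_i=(\Lambda^\top\Lambda)^{-1}\Lambda^\top Y^{(i)},\qquad \Xi=\sigma^2(\Lambda^\top\Lambda)^{-1},\qquad v=\bar\E\tr V .
\]
The conditional model reduces to $y_i\sim\Nor(\eta^{(i)},\Xi)$. Its likelihood is bounded and $V$ has a finite prior mean, so $v<\infty$. The average $\bar y$ satisfies $\Lambda\bar y=P\bar Y$. Since $\E_0\|\bar Y\|^2\le CN^{5L}$, we may work on the likely event $\|\bar y\|^2\le2n\|\bar Y\|^2\le\kappa$, where $\kappa=N^{6L}$. We use three conditional distributions.

First, condition on $V$, with the cores integrated out, and put $\Psi=(V+\Xi)/N_h$. Then $c-\bar y$ is normal with mean $-\Psi(\Psi+\kappa I)^{-1}\bar y$ and covariance at most $\Psi$. Because $t^2/(t+\kappa)^2\le t/\kappa$ for $t\ge0$, the squared norm of this mean is at most $\tr\Psi$. Hence
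\begin{equation}\label{eq:c}
N_h\,\bar\E\|c-\bar y\|^2\le2(v+\tr\Xi).
\end{equation}

Second, condition on $(c,V)$. Then $\eta^{(i)}-c$ is normal with mean $V(V+\Xi)^{-1}(y_i-c)$ and covariance at most $\Xi$. With $\tilde V=\Xi^{-1/2}V\Xi^{-1/2}$,
\[
V(V+\Xi)^{-1}=\Xi^{1/2}\tilde V(\tilde V+I)^{-1}\Xi^{-1/2}.
\]
By \eqref{eq:cond}, this matrix has operator norm at most $2n$. Using \eqref{eq:c}, we obtain
\[
\sum_i\bar\E\|\eta^{(i)}-c\|^2\le4n^2\Big\{\sum_i\|y_i-\bar y\|^2+2(v+\tr\Xi)\Big\}+N_h\tr\Xi .
\]

Third, condition on $c$ and the cores. The formula for the inverse Wishart mean, summed over blocks, gives
\[
(N_h+1)\,v=R/N+\sum_i\bar\E\|\eta^{(i)}-c\|^2 .
\]

For $N_h\ge16n^2$, the last two displays can be solved for $v$. We have $\tr\Xi\le2n\sigma^2R$ and $\sum_i\|y_i-\bar y\|^2\le2n\|XP\|_F^2$. On $\{\sigma^2\le6\sigma_0^2\}$, it follows that $v\lesssim R+\|XP\|_F^2/N$. By \eqref{eq:cond}, \eqref{eq:c} and the conditional Markov inequality, it is likely that
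\[
N\|\mu-P\bar Y\|^2\lesssim R+\|XP\|_F^2/N .
\]

Finally, $\|XP\|_F\le\|XP_0\|_F+\|XP_0^\perp P\|_F$. By Markov's inequality, $\|XP_0\|_F^2\lesssim N(T+R_0)$ is likely. Apply \eqref{eq:unif} to $XP_0^\perp/\sigma_0$ and the maps given by right multiplication by $P$, whose Frobenius norm is $\sqrt{\nu R}$. It shows that $\|XP_0^\perp P\|_F^2\lesssim NR+\xi$ is likely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Combine Lemmas~\ref{lem:center} and~\ref{lem:spread} in \eqref{eq:split}, and use $R+R_0\lesssim\xi$ on $\W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Now $R=R_0$ is bounded. Also $T\ge\lambda$, so $\delta_N^2\ge1/N$. We first show that $\|P-P_0\|_F^2\lesssim\delta_N^2$ is likely. This is trivial if $\xi/(N\lambda)$ is bounded away from zero. Passing to subsequences, we may assume that $\xi=o(N\lambda)$.

Work in a group with $V_0\succeq\lambda I$. Let $u$ belong to an orthonormal basis of the range of $P_0$ consisting of eigenvectors of $\Sigma_0$. Its eigenvalue is at least $\lambda/(2n)$, so $\|Xu\|^2\gtrsim N\lambda$ is likely. Under any $\PP_\theta$, regressing each row of $X$ on its inner product with $u$ gives
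\begin{equation}\label{eq:reg}
X^\top Xu=\frac{\|Xu\|^2}{u^\top\Sigma u}\,\Sigma u+\|Xu\|\,\zeta_\theta .
\end{equation}
Here $\|Xu\|^2/u^\top\Sigma u\sim\chi^2_\nu$, and $\zeta_\theta$ is centered normal with covariance $\Sigma-\Sigma uu^\top\Sigma/u^\top\Sigma u\preceq\Sigma$.

Let $\Delta=P^\perp u$. By \eqref{eq:perp}, $\Delta^\top\Sigma u=\Delta^\top\Sigma\Delta=\sigma^2\|\Delta\|^2$. So \eqref{eq:reg} and Lemma~\ref{lem:transfer} make it likely that
\[
\Delta^\top X^\top Xu\le\sigma^2(2\nu+3x)\|\Delta\|^2+\sigma\sqrt{2x}\,\|Xu\|\,\|\Delta\| .
\]
At $\theta_0$ the vector $u$ is an eigenvector, and \eqref{eq:reg} gives the identity
\[
\Delta^\top X^\top Xu=\|Xu\|^2\|\Delta\|^2+\|Xu\|\,\zeta_{\theta_0}^\top\Delta .
\]
On the likely event $\sigma^2\le6\sigma_0^2$, we have $\sigma^2(2\nu+3x)=o(N\lambda)$, which is eventually below $\|Xu\|^2/2$. Compare the two displays and apply Lemma~\ref{lem:noise}(a) to $\zeta_{\theta_0}$. This yields
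\[
\sqrt{N\lambda}\,\|\Delta\|^2\lesssim\sqrt{\xi+T}\,(\|\Delta\|+N^{-1}),
\]
so $\|P^\perp u\|^2\lesssim\delta_N^2$. The projections have equal rank, so $\|P-P_0\|_F^2=2\sum_u\|P^\perp u\|^2$. This proves the first claim.

Now take any group and return to \eqref{eq:split}. The first term satisfies
\[
\|P^\perp\mu_0\|^2=\|(P_0-P)\mu_0\|^2\lesssim B^2\delta_N^2 .
\]
By Lemma~\ref{lem:noise}(c), the second has squared norm $\lesssim(T+\xi\delta_N^2)/N$. By Lemma~\ref{lem:spread} and $\delta_N^2\ge1/N$, so does the third.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sm:lower}

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). Suppose that laws indexed by $\omega\in\{-1,1\}^k$ have divergence at most $1/2$ whenever their indices differ in one coordinate. Then every estimator of $\omega$ has expected Hamming error at least $k/4$ at some $\omega$. The error is at most $k$, so it is at least $k/8$ with probability at least $1/8$.

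Suppose also that $\ell(\mu_\omega,\mu_{\omega'})$ equals $D$ times the Hamming distance. Rounding $\hat\mu$ to the nearest vertex then shows that
\[
\max_\omega\PP_\omega\{\ell(\hat\mu,\mu_\omega)\ge kD/32\}\ge1/8 .
\]
Each rate has boundedly many terms, so it suffices to build one such cube for each term.

In every construction, $\sigma=1$, all groups have the same parameters, and the $\beta$-part of $c$ is zero. Unless stated otherwise, the frames are $[\phi_{s,1},\dots,\phi_{s,r}]$. The $\beta$-part of $V$ is $0$ or $\lambda I$.

Such parameters belong to model \eqref{eq:model}. Take identity group matrices, and take for $A_\beta^{(t)}$ the right singular vectors of $S$ restricted to $E_t$. To obtain $\lambda I$, give the core variance $\lambda/\varsigma^2$ to the temporal direction with singular value $\varsigma$, for each of the $n-1$ nonzero singular values. Assumptions~\ref{ass}(2) then holds for large $N$. Below, $\varepsilon>0$ is a small constant.

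\emph{(a) Heterogeneity.}
Let $k=1$. The first coordinate of $c$ is $\pm\delta$, and the others are zero. For $\F$, give this coordinate variance $v=\bar T$ and all others variance zero. For $\G$, take $V=\lambda I$ and $v=\lambda$. Put $\delta^2=\varepsilon(1+v)/N\le B^2$.

The divergence is at most $2nN\delta^2$ by \eqref{eq:couple}. When $v>0$, it is also at most $2N\delta^2/v$, the divergence between the laws of the cores. Hence it is at most $2(n+1)\varepsilon$. Finally, $kD=4n\delta^2\asymp(1+v)/N$.

\emph{(b) The core, for $\F$.}
Take $V=0$. Let the $k=r^3$ baseline coordinates of $c$ be $\pm\delta$, with $\delta^2=\varepsilon/N$. Then $\|c\|^2\le\rho_\F\le B^2$, and all approximation errors vanish for $m\ge r$. By \eqref{eq:couple}, neighbors have divergence at most $2n\varepsilon$. Also $kD\asymp r^3/N$. These last two facts hold for any fixed frames and any fixed $V$.

\emph{(c) A spatial mode, for $\F$.}
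We treat $s=1$, as the other modes are symmetric. Let $m$ be the integer part of $\min\{d_1,(NB^2/r)^{1/(2\iota_1+1)}\}$. Then $m\ge1$, since $r/N\le\rho_\F\le B^2$. Take $V=0$, $\delta^2=\varepsilon/N$, and the baseline
\[
\alpha_\omega=\delta\sum_{z=1}^r\sum_{l=1}^m\omega_{zl}\ \phi_{1,l}\otimes\phi_{2,z}\otimes\phi_{3,z}.
\]
It has a Tucker decomposition with frames of rank $r$, and $\|\alpha_\omega\|_F^2=rm\delta^2\le B^2m^{-2\iota_1}$. The error $\mathcal E_{\alpha,1}(m')$ is zero for $m'\ge m$ and at most $\|\alpha_\omega\|_F^2$ otherwise. The other errors vanish for $m'\ge r$. So the cube lies in $\F$. Neighbors have divergence at most $2n\varepsilon$, and $kD\asymp rm/N$.

\emph{(d) A spatial mode, for $\G$.}
Take $V=\lambda I$. Let $c$ equal $B$ at the baseline index $(1,1,1)$ and zero elsewhere. Let $k\ge1$ be the integer part of $\min\{d_s/2,(NB^2+N\lambda)^{1/(2\iota_s+1)}\}$, and put $\delta^2=\varepsilon/(NB^2+N\lambda)$. Then $k\delta^2\le\varepsilon k^{-2\iota_s}$ and $r+k\le d_s$. Replace the first column of $U_\alpha^{(s)}$ by
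\[
\sqrt{1-k\delta^2}\ \phi_{s,1}+\delta\sum_{l=1}^k\omega_l\,\phi_{s,r+l}.
\]
The result is a frame. For $r\le m<r+k$,
\[
\|(I-\Phi_{s,m})U^{(s)}_\alpha\|_{op}^2\le k\delta^2\le\varepsilon(r+1)^{2\iota_s}m^{-2\iota_s},
\]
and for larger $m$ this norm is zero. So the cube lies in $\G$ for small $\varepsilon$. By \eqref{eq:couple}, neighbors have divergence at most $2nN\delta^2(B^2+r^2\lambda)\le2nr^2\varepsilon$. Finally,
\[
kD=4nB^2k\delta^2\asymp\frac{B^2}{B^2+\lambda}\cdot\frac kN .
\]
These constructions cover all terms of $\rho_\F$ and $\rho_\G$. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

On $\F$, bound $\xi$ by choosing
\[
m_s=\max\big[r,\ \lceil\min\{d_s,(NB^2/r)^{1/(2\iota_s+1)}\}\rceil\big].
\]
If $m_s=d_s$, the approximation error is zero. Otherwise $N\mathcal E_{\gamma,s}(m_s)\le rm_s$. Hence $\xi\lesssim N\rho_\F^0\log N$, and (i) follows from Theorem~\ref{thm:orig}. Its optimality follows from Theorem~\ref{thm:lower} applied to $\F(r,B,0)$, on which $\bar\lambda\le L^2$.

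On both classes, $2r\le\min_sd_s$ gives $R_0\le p/8$. The choice $m=d_s$ gives $\xi\lesssim p\log N=o(Np)$. Thus Theorem~\ref{thm:add} applies, which proves (ii).

On $\G$ we have $T\lesssim\lambda$ and $\mathcal E_{\gamma,s}(m)\lesssim(B^2+\lambda)m^{-2\iota_s}$. The same choice of $m_s$, with $B^2+\lambda$ in place of $B^2$, gives
\[
\xi\lesssim\log N\sum_s\min\big\{d_s,(NB^2+N\lambda)^{1/(2\iota_s+1)}\big\}.
\]
Passing to subsequences, we may assume that $\lambda/B^2$ is bounded or tends to infinity. In the first case, Theorem~\ref{thm:add} gives (iii). In the second, Theorem~\ref{thm:gain} gives a rate of order at most
\[
\frac\lambda N+\frac{B^2}{\lambda}\cdot\frac\xi N+\frac{B^2}N+\frac{\xi^2}{N^2\lambda}+\frac\xi{N^2}.
\]
The first two terms are $O(\rho_\G\log N)$. Since every $\iota_s>1/2$, we have $\xi^2\lesssim N\lambda$. The last three terms are therefore $O(\lambda/N)$. \qed

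\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}\small
\item Banerjee, S., Castillo, I. and Ghosal, S. (2021). Bayesian inference in high-dimensional models. arXiv:2101.04491, revised version.
\item Bhattacharya, A. and Dunson, D. B. (2011). Sparse Bayesian infinite factor models. \emph{Biometrika}, 98, 291--306.
\item Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. \emph{Annals of Statistics}, 39, 2330--2355.
\item Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. \emph{Statistica Sinica}, 20, 927--960.
\item Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28, 500--531.
\item Hardcastle, L., Roy, A. and Samartsidis, P. (2026). Tensor decomposed factor loadings for time-varying covariance estimation and counterfactual imputation. arXiv:2612.16609.
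\item Imaizumi, M. and Hayashi, K. (2017). Tensor decomposition with smoothness. \emph{International Conference on Machine Learning}.
\item Jeong, S. and Ghosal, S. (2021). Unified Bayesian theory of sparse linear regression with nuisance parameters. \emph{Electronic Journal of Statistics}, 15, 3040--3111.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28, 1302--1338.
\item Li, L. and Zhang, X. (2017). Parsimonious tensor response regression. \emph{Journal of the American Statistical Association}, 112, 1131--1146.
\item Ning, B., Jeong, S. and Ghosal, S. (2020). Bayesian linear regression for multivariate responses under group sparsity. \emph{Bernoulli}, 26, 2353--2382.
\item Powers, R. T. and St{\o}rmer, E. (1970). Free states of the canonical anticommutation relations. \emph{Communications in Mathematical Physics}, 16, 1--33.
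\item Roy, A., Reich, B. J., Guinness, J., Shinohara, R. T. and Staicu, A.-M. (2021). Spatial shrinkage via the product independent Gaussian process prior. \emph{Journal of Computational and Graphical Statistics}, 30, 1068--1080.
\item Roy, A. and Sarkar, A. (2025). Bayesian semiparametric orthogonal Tucker factorized mixed models for multi-dimensional longitudinal functional data. arXiv:2506.16668.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability}, 18, no.\ 82.
\item Schwartz, L. (1965). On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 4, 10--26.
\item Suzuki, T. (2015). Convergence rate of Bayesian tensor estimator and its minimax optimality. \emph{International Conference on Machine Learning}. See also arXiv:1408.3092.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
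\item Zhang, A. and Xia, D. (2018). Tensor SVD: Statistical and computational limits. \emph{IEEE Transactions on Information Theory}, 64, 7311--7338.
\item Zhen, Y. and Zwiernik, P. (2025). Probabilistic PCA on tensors. arXiv:2510.19516.
\end{list}

\end{document}
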